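# On the instance optimality, up to a power, of a branching augmented Lagrangian method for well-conditioned programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence of augmented Lagrangian methods to global solutions is usually proved by assuming that the relaxations are solved globally. We study the cost of that step for a smooth convex objective with $m$ complementary pairs of variables, when the other constraints are convex and involve each pair only through its sum. The benchmark is the least number $N$ of evaluations with which any randomized black-box method, relying only on given curvature bounds, can certify a prescribed lower bound on the instance at hand. Such a method improves on the best convex augmented Lagrangian relaxation by at most a multiple of $\ln(12N)$. We then fix the penalty at its convexity limit and branch according to a logarithmic-mean NCP function. Suppose that the objective, after its known curvature is removed, has finite condition number $\kappa$. Then all but a fraction $\tau$ of the benchmark's improvement is obtained within $m(12N)^{16\kappa\ln(1/\tau)}$ branchings. For 0–1 variables the whole improvement is obtained within $m(12N)^{177\kappa}$ branchings. No rule for branching on pairs achieves an exponent of smaller order in $\kappa$.

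**Keywords** Mathematical program with complementarity constraints · Augmented Lagrangian relaxation · NCP function · Branch and bound · Instance optimality

## 1 Introduction

We are concerned with the mathematical program with complementarity constraints (MPCC)

$$
(P)\qquad
\begin{aligned}
\min\ & f(x),\qquad x=(y,a,b)\in\mathbb R^{n_0}\times\mathbb R^m\times\mathbb R^m=\mathbb R^n,\\
\text{s.t. }\ & a_i\ge 0,\quad b_i\ge 0,\quad a_ib_i=0,\qquad i=1,\dots,m,\\
& (y,a+b)\in K,
\end{aligned}
$$

where $f$ is smooth and convex and $K\subset\mathbb R^{n_0}\times\mathbb R^m_+$ is nonempty, compact and convex. Denote the feasible set by $\Omega$ and the optimal value by $f^*$. If $K$ forces $a_i+b_i=1$, then $a_i$ is a 0–1 variable. Problems of this form arise when the other constraints of an MPCC are moved into an augmented Lagrangian; see [17] and Remark 2.

Luo, Sun, Xu and Wu [20] replaced complementarity by an equation involving an arbitrary NCP function. For four modified augmented Lagrangian methods, they proved that every limit point is a global solution, provided that the relaxations are solved globally up to vanishing tolerances. The same proviso underlies later results on convergence to global solutions [7,8,11]. In [8] it is met by branch and bound. These results do not say how much work a particular problem requires, or whether another method could avoid that work.

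Lower bounds for convex minimization over nonconvex sets are known in the worst case [4,5]. Methods that compete with the best certificate on each instance are known in Lipschitz optimization [1,13], but they lose a factor exponential in the dimension. For $(P)$, such a factor already pays for enumerating all $2^m$ branches. In linear integer programming, branching on variables can be exponentially worse than branching on general disjunctions [14], and full strong branching can be exponentially worse than the best choice of variables [10].

Our question is the following. *Is there one method, using only convex augmented Lagrangian relaxations, that is efficient on every instance of $(P)$ on which some black-box method is efficient?* We give a positive answer for well-conditioned instances and fixed relative accuracy. It rests on the function

$$
\omega(s,t)=\frac{s^2-t^2}{\ln s^2-\ln t^2}\qquad (s,t>0,\ s\ne t), \tag{1}
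$$

with $\omega(s,s)=s^2$ and $\omega(s,0)=\omega(0,t)=0$. On $\mathbb R^2_+$ this is an NCP function. Its largest value at a relaxed solution limits what any method can gain from $N$ evaluations. The same value guarantees what is gained by branching. Comparing the two estimates gives the main result, Theorem 3. Under uniform strict complementarity, Theorem 4 removes the loss of accuracy. For 0–1 variables our rule is most-fractional branching. We know of no earlier instance-wise guarantee of this kind whose overhead is polynomial in the dimension.

Several ingredients are classical. Adding complementarity products while preserving convexity goes back to [12]; see also [2]. Branching on pairs is used in [3]. We also use randomized rounding [23], an inequality of Kearns and Saul [16], and the technique of hiding a perturbation from an oracle [21]. Our counting of nodes follows the idea of branching numbers [18,19].

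Section 2 identifies the best convex augmented Lagrangian. Section 3 gives the lower bounds, including a dichotomy for the relaxations of [20]. The branching method is analyzed in Sects. 4 and 5. Section 6 shows that the order of its exponent is optimal, and Sect. 7 discusses the limits of the results.

## 2 Convex augmented Lagrangian functions

In this section we determine which augmented Lagrangians are guaranteed to be convex. Fix $\alpha\ge0$, the convexity modulus known in advance. For $\beta>0$, let $\mathcal F(\beta)$ consist of the functions

$$
f(x)=q(x)+\frac{\alpha}{2}\|x\|^2
$$

such that $q:\mathbb R^n\to\mathbb R$ is convex and $\nabla q$ is $\beta$-Lipschitz. Norms are Euclidean unless marked otherwise.

**Assumption 1** $f\in\mathcal F(\beta)$.

Let $X=\{x: a\ge0,\ b\ge0,\ (y,a+b)\in K\}$. Let $\phi$ be a continuous NCP function, so that $\phi(s,t)=0$ exactly when $s,t\ge0$ and $st=0$. With a separable augmenting function, both classes of augmented Lagrangians in [20] have the form

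$$
L(x)=f(x)+\sum_{i=1}^m\psi_i(a_i,b_i), \tag{2}
$$

where $\psi_i=-\lambda_i\phi+c\,\sigma(\phi)$ or $\psi_i=[\theta(c\phi+\lambda_i)-\theta(\lambda_i)]/c$. Here $\lambda_i$ is a multiplier, $c$ is the penalty parameter, and $\sigma,\theta$ are convex functions vanishing at zero. We use only that $\psi_i$ is continuous and vanishes on the two nonnegative half-axes. Define

$$
\Psi_i(s,t)=\psi_i(s,t)+\frac\alpha2(s^2+t^2),\qquad L_*(x)=f(x)+\alpha\,a^Tb .
$$

Then $L_*=f$ on $\Omega$, and $L_*$ is convex because

$$
L_*=q+\rho,\qquad \rho(x)=\frac\alpha2\left(\|y\|^2+\|a+b\|^2\right). \tag{3}
$$

**Proposition 1** *The function $L$ is convex on $\{x:a,b\ge0\}$ for every $f\in\mathcal F(\beta)$ if and only if each $\Psi_i$ is convex on $\mathbb R^2_+$. In that case $L\le L_*$ on $X$.*

*Proof* We have $L=q+\frac\alpha2\|y\|^2+\sum_i\Psi_i$. This gives sufficiency, and $q=0$ gives necessity. A point $(s,t)\in\mathbb R^2_+$ lies on the segment from $(s+t,0)$ to $(0,s+t)$. At both endpoints $\Psi_i$ equals $\frac\alpha2(s+t)^2$. Convexity therefore gives $\psi_i(s,t)\le\alpha st$. □

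On $X$, the function $L_*$ is itself of the form (2). Take $\lambda=0$, $c=\alpha$, $\sigma(z)=z^2/2$ and $\phi(s,t)=\sqrt{2s_+t_+}+(-s)_++(-t)_+$. Thus the best bound from the relaxations of Proposition 1 is

$$
d=\min_{x\in X}L_*(x)\le f^* .
$$

For comparison, take $\psi_i=\frac c2\phi^2$ with the Fischer–Burmeister function $\phi=s+t-r$, where $r=\sqrt{s^2+t^2}$. The Hessian of $\phi^2/2$ is $\nabla\phi\nabla\phi^T-(\phi/r)uu^T$, where $u$ is a unit vector orthogonal to $(s,t)$. We have $\phi/r\le\sqrt2-1$, with equality on the positive diagonal, where $\nabla\phi\perp u$. Hence $\Psi_i$ is convex exactly when $c\le(1+\sqrt2)\alpha$.

We shall need two properties of the function (1).

**Lemma 1** *For $s,t>0$ and $\omega=\omega(s,t)$,*

$$
\omega\le\frac{(s+t)^2}{4},\qquad e^{-s^2/\omega}+e^{-t^2/\omega}\le1 .
$$

*Proof* The number $\omega$ is the product of the arithmetic and logarithmic means of $s$ and $t$. The second mean is at most the first, which proves the first inequality. Now let $s\ge t$ and $z=t^2/s^2$. By (1), $e^{-s^2/\omega}=z\,e^{-t^2/\omega}$. Since $\omega\le s^2$, the sum is at most $(1+z)e^{-z}\le1$. □

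For $x\in X$ we write $\omega(x)=\max_i\omega(a_i,b_i)$.

## 3 Lower bounds on the cost of global solution

In this section we bound what any black-box method can certify on a given instance.

Let $\chi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be known, and put $\operatorname{val}(f)=\inf(f+\chi)$. Lemma 2 allows any $\chi$, and Theorem 2 uses a particular one. Elsewhere $\chi$ is the indicator function of $\Omega$, so that $\operatorname{val}(f)=f^*$.

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. It may return the value and all existing derivatives. A *method* is a randomized procedure that calls a local oracle at adaptively chosen points of $\mathbb R^n$ and outputs a number. All its other computation is free. It is *reliable* if, for every $\tilde f\in\mathcal F(2\beta)$, the probability that it outputs a number larger than $\operatorname{val}(\tilde f)$ is at most $1/3$.

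**Definition 1** Let $N\ge1$. A number $v$ is *$N$-certifiable* for $f$ if some reliable method, run on $f$, stops after at most $N$ calls with an output at least $v$, with probability at least $2/3$.

The method may be designed for this particular $f$, and may know its minimizers in advance. Throughout we put

$$
\ell=\ln(12N).
$$

**Proposition 2** *Let Assumption 1 hold. If $\Omega$ is covered by $N$ compact convex sets $Q_j$ and $L_*\ge v$ on each of them, then $v$ is $N$-certifiable.*

*Proof* Discard empty sets and let $x^j$ minimize $L_*$ on $Q_j$. Given $\tilde f=\tilde q+\frac\alpha2\|\cdot\|^2$, the method evaluates $\tilde f$ and its gradient at these fixed points and outputs

$$
\min_{x\in\Omega}\ \max_j\Big\{\tilde q(x^j)+\nabla\tilde q(x^j)^T(x-x^j)+\frac\alpha2\|x\|^2\Big\}.
$$

This never exceeds $\operatorname{val}(\tilde f)$. Let $\tilde f=f$ and $x\in\Omega\cap Q_j$. Since $\frac\alpha2\|x\|^2=\rho(x)$ and $\rho$ is convex, the $j$th expression is at least $L_*(x^j)+\nabla L_*(x^j)^T(x-x^j)\ge v$. □

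Definition 1 therefore covers every branch-and-cut tree with $N$ leaves that bounds $L_*$ over convex regions. The tree may use arbitrary disjunctions, and arbitrary cuts valid for the feasible points of a region.

The next lemma says that a reliable method must examine the function near the mean of any concentrated family of promising points.

**Lemma 2** *Let Assumption 1 hold, and let a method certify $v$ as in Definition 1. Let $U$ be a finitely supported random vector with mean $\bar x$. Suppose that $V>0$ and $t\in\mathbb R$ satisfy*

$$
\mathbb E\,e^{z^T(U-\bar x)}\le e^{V\|z\|^2/2}\qquad\text{for all } z\in\mathbb R^n, \tag{4}
$$

$$
\mathbb P\Big\{q(\bar x)+\nabla q(\bar x)^T(U-\bar x)+\frac\alpha2\|U\|^2+\chi(U)\le t\Big\}\ge\frac34. \tag{5}
$$

*Put $D(x)=q(\bar x)-q(x)-\nabla q(x)^T(\bar x-x)\ge0$. With probability at least $1/6$, the run on $f$ stops after at most $N$ calls and one of its query points $x$ satisfies*

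$$
v-t+\tfrac14D(x)\le4\beta V\ell .
$$

*Proof* Fix $\delta<v-t$ and let $\bar w=\nabla q(\bar x)$. A star denotes the convex conjugate. For $u\in\mathbb R^n$, define

$$
r_u(w)=q^*(\bar w)-\delta+u^T(w-\bar w)+\frac{\|w-\bar w\|^2}{4\beta},\qquad q_u=\big(\max\{q^*,r_u\}\big)^* .
$$

A closed proper convex function is strongly convex with modulus $1/\beta$ exactly when its conjugate has a $\beta$-Lipschitz gradient [24, Proposition 12.60]. Both $q^*$ and $r_u$ are strongly convex with modulus $1/(2\beta)$, and so is their maximum. Hence $f_u=q_u+\frac\alpha2\|\cdot\|^2$ belongs to $\mathcal F(2\beta)$. Moreover $q_u\le q$, and

$$
q_u(u)\le r_u^*(u)=q(\bar x)+\bar w^T(u-\bar x)+\delta .
$$

On the event in (5) we therefore have $\operatorname{val}(f_U)\le t+\delta<v$.

Say that $x$ *exposes* $u$ if $r_u(\nabla q(x))\ge q^*(\nabla q(x))$. Both sides are continuous in $x$, since $q^*(\nabla q(x))=\nabla q(x)^Tx-q(x)$. If $x$ does not expose $u$, then for all $x'$ near $x$,

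$$
q_u(x')\ge\nabla q(x')^Tx'-q^*(\nabla q(x'))=q(x').
$$

In that case $f_u=f$ near $x$.

Fix $x$ and put $z=\nabla q(x)-\bar w$. Strong convexity of $q^*$ gives

$$
D(x)=q^*(\bar w+z)-q^*(\bar w)-\bar x^Tz\ge\frac{\|z\|^2}{2\beta}.
$$

If $x$ exposes $u$, then

$$
z^T(u-\bar x)\ge\delta+D(x)-\frac{\|z\|^2}{4\beta}\ge\delta+\frac{D(x)}2 .
$$

Apply Markov's inequality and (4) to the vector $\zeta z$, where $\zeta=1/(4\beta V)$. We obtain

$$
\mathbb P\{x\text{ exposes }U\}\le\exp\Big(-\zeta\delta-\frac{\zeta D(x)}2+\zeta^2V\beta D(x)\Big)=\exp\Big(-\frac{\delta+D(x)/4}{4\beta V}\Big). \tag{6}
$$

Take the random seed of the method independent of $U$. Let $A$ be the event that the run on $f$ stops after at most $N$ calls with an output at least $v$. Let $A_\delta\subset A$ be the event that, in addition, some query satisfies $\delta+D(x)/4\le4\beta V\ell$.

For a seed in $A\setminus A_\delta$, (6) shows that some query exposes $U$ with probability at most $1/12$. So, with probability at least $3/4-1/12=2/3$, the run on $f_U$ repeats the run on $f$ and its output exceeds $\operatorname{val}(f_U)$. Reliability gives $\frac23\mathbb P(A\setminus A_\delta)\le\frac13$. Hence $\mathbb P(A_\delta)\ge\frac23-\frac12=\frac16$.

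Finally, let $\delta\uparrow v-t$. The events $A_\delta$ decrease. Each run in $A$ has finitely many queries, so the required inequality holds for some query on their intersection. □

A *node* is a set $S$ obtained from $X$ by imposing one of the equations $a_i=0$, $b_i=0$ for each $i$ in some index set. The size of this index set is the depth $\operatorname{dep}(S)$. Every node is nonempty, because mass can be moved within a pair without changing $a+b$. For $\eta\ge0$, a point $\bar x\in S$ is an *$\eta$-solution* on $S$ if

$$
\nabla L_*(\bar x)^T(x-\bar x)\ge-\eta\qquad\text{for all }x\in S. \tag{7}
$$

The $0$-solutions are the minimizers of $L_*$ on $S$.

**Lemma 3** *Let Assumption 1 hold, let $v$ be $N$-certifiable, and let $\bar x$ be an $\eta$-solution on a node $S$. Then*

$$
v-L_*(\bar x)-3\eta\le8\beta\,\omega(\bar x)\,\ell . \tag{8}
$$

*If $\omega(\bar x)>0$, the conclusion of Lemma 2 holds with $t=L_*(\bar x)+3\eta$ and $V=2\omega(\bar x)$.*

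*Proof* Define $U$ by rounding independently the pairs of $\bar x$ with $\bar a_i\bar b_i>0$. With $s_i=\bar a_i+\bar b_i$, such a pair becomes $(s_i,0)$ with probability $p_i=\bar a_i/s_i$, and $(0,s_i)$ otherwise. All other coordinates are kept. Then $\mathbb EU=\bar x$ and $U\in S\cap\Omega$.

The Kearns–Saul inequality [16] (see [6] for a proof) states that a Bernoulli variable $\xi$ with mean $p$ satisfies

$$
\mathbb E\,e^{u(\xi-p)}\le\exp\Big(\frac{(1-2p)\,u^2}{4\ln((1-p)/p)}\Big),\qquad u\in\mathbb R,
$$

where the exponent is $u^2/8$ for $p=1/2$. If $(z_i',z_i'')$ is the $i$th pair of $z$, we apply this with $p=p_i$ and $u=s_i(z_i'-z_i'')$. The exponent equals

$$
\tfrac12\,\omega(\bar a_i,\bar b_i)(z_i'-z_i'')^2\le\omega(\bar x)\big((z_i')^2+(z_i'')^2\big).
$$

By independence, (4) holds for every positive $V\ge2\omega(\bar x)$.

Rounding preserves $(y,a+b)$. Thus $\frac\alpha2\|U\|^2=\rho(U)=\rho(\bar x)$ and $\nabla\rho(\bar x)^T(U-\bar x)=0$. The expression in (5) is therefore $L_*(\bar x)+Z$, where $Z=\nabla L_*(\bar x)^T(U-\bar x)$. We have $\mathbb EZ=0$, and $Z\ge-\eta$ by (7). Markov's inequality gives $\mathbb P\{Z>3\eta\}\le1/4$; if $\eta=0$, then $Z=0$.

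Lemma 2 now applies. If $\omega(\bar x)=0$, let $V\downarrow0$ to obtain (8). □

Taking $S=X$ and $\eta=0$ proves the following result.

**Theorem 1** *Let Assumption 1 hold and let $x^0$ minimize $L_*$ on $X$. Every $N$-certifiable bound $v$ satisfies*

$$
v\le d+8\beta\,\omega(x^0)\ln(12N).
$$

For example, suppose that $a_i+b_i\le1$ on $X$. Then $\omega(x^0)\le1/4$, so certifying $f^*-\epsilon$ takes at least $\frac1{12}\exp((f^*-d-\epsilon)/(2\beta))$ calls. This holds on every instance.

Lemma 2 also shows what happens to the relaxation (2) once convexity is lost. Let $\Delta=\{(s,t)\in\mathbb R_+^2:s+t\le1\}$.

**Theorem 2** *Let $n_0=0$ and $X=\Delta^m$, and let all pairs in (2) have the same continuous term $\psi$. If the corresponding function $\Psi$ is convex on $\Delta$, then $L$ is convex on $X$ for every $f\in\mathcal F(2\beta)$. Otherwise there is $\epsilon_0>0$, independent of $m$, with the following property. Suppose that a randomized algorithm makes at most $N$ calls to a local oracle and, for every $f\in\mathcal F(2\beta)$, returns with probability at least $2/3$ a point $x\in X$ with $L(x)\le\min_XL+\epsilon_0m$. Then*

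$$
12(N+1)\ge\exp\big(\epsilon_0m/(2\beta)\big).
$$

*Proof* The first statement follows from $L=q+\sum_i\Psi(a_i,b_i)$.

If $\Psi$ is not convex, its convex envelope on $\Delta$ is smaller than $\Psi$ at some interior point $\bar u$. Let $\pi$ be an affine function supporting the envelope at $\bar u$. By compactness and Carathéodory's theorem, $\bar u$ is the mean of a finitely supported random vector $W\in\Delta$ with $\mathbb E\Psi(W)=\pi(\bar u)$. Since $\Psi\ge\pi$, we have $\Psi(W)=\pi(W)$ almost surely. Put

$$
2\epsilon_0=\min_{u\in\Delta}\Big\{\Psi(u)-\pi(u)+\frac\beta2\|u-\bar u\|^2\Big\}>0,
$$

$$
q(x)=\sum_{i=1}^m\Big[\frac\beta2\|(a_i,b_i)-\bar u\|^2-\pi(a_i,b_i)\Big].
$$

For the resulting $f\in\mathcal F(\beta)$ we have $\min_XL=2\epsilon_0m$.

Let $\chi=\sum_i\psi(a_i,b_i)$ on $X$ and $\chi=+\infty$ elsewhere. Run the algorithm, evaluate $L$ at the returned point $x$, and output $L(x)-\epsilon_0m$. This method is reliable, and on $f$ it certifies $v=\epsilon_0m$ with $N+1$ calls.

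Let $U$ consist of $m$ independent copies of $W$. Then (5) holds with $t=0$. Since $\Delta$ has diameter $\sqrt2$, Hoeffding's lemma gives (4) with $V=1/2$. Lemma 2 yields $\epsilon_0m\le2\beta\ln(12(N+1))$. □

In particular, the quadratic Fischer–Burmeister relaxation with zero multipliers is convex for $c\le(1+\sqrt2)\alpha$. For every larger $c$, solving it globally takes exponentially many evaluations in the worst case.

## 4 Modified augmented Lagrangian method using branching

In this section we keep the relaxation $L_*$ fixed and branch instead of increasing the penalty. For $x\in X$, let $\hat x\in\Omega$ be obtained by replacing each pair with $(a_i+b_i,0)$ if $a_i\ge b_i$, and with $(0,a_i+b_i)$ otherwise.

**Algorithm 1** (Augmented Lagrangian method using branching)

*Step 0.* (Initialization) Choose $\epsilon\ge\eta\ge0$. Set $\mathcal S=\{X\}$.

*Step 1.* (Relaxation problem) For each new node $S\in\mathcal S$, compute an $\eta$-solution $x^S$ and its rounding $\hat x^S$.

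*Step 2.* (Bound updating) Set $\mathrm{LB}=\min_{S\in\mathcal S}L_*(x^S)-\eta$. Let $\mathrm{UB}$ be the least value $f(\hat x^S)$ found so far. If $\mathrm{UB}-\mathrm{LB}\le\epsilon$, stop and return a point attaining $\mathrm{UB}$.

*Step 3.* (Branching) Choose $S\in\mathcal S$ attaining $\mathrm{LB}$ and an index $i$ maximizing $\omega(a_i^S,b_i^S)$. Replace $S$ by $S\cap\{a_i=0\}$ and $S\cap\{b_i=0\}$. Go to Step 1.

The nodes in $\mathcal S$ always cover $\Omega$, so $\mathrm{LB}\le f^*\le\mathrm{UB}$. If a node attaining $\mathrm{LB}$ has $\omega(x^S)=0$, then $\hat x^S=x^S$ and the algorithm stops. Hence Step 3 always branches on a violated pair, and every branched node has depth at most $m-1$. It follows that the algorithm terminates with a feasible point whose value is at most $f^*+\epsilon$.

The estimate of its work requires one more assumption.

**Assumption 2** $q$ is strongly convex with modulus $\gamma>0$. We put $\kappa=\beta/\gamma\ge1$.

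Algorithm 1 uses neither $\beta$ nor $\gamma$. Like the methods of Definition 1, it does not rely on Assumption 2 for the validity of its bounds. Under Assumptions 1 and 2, the projected gradient method converges linearly on each node. For $\eta>0$, Step 1 therefore takes a number of evaluations logarithmic in $1/\eta$.

By (3), (7) and Assumption 2,

$$
L_*(x)\ge L_*(x^S)-\eta+\frac\gamma2\|x-x^S\|^2\qquad\text{for all }x\in S. \tag{9}
$$

**Theorem 3** *Let Assumptions 1 and 2 hold, let $v>d$ be $N$-certifiable, and let $0<\tau<1$. Within*

$$
m\,(12N)^{16\kappa\ln(1/\tau)}
$$

*branchings, Algorithm 1 either stops or produces a bound*

$$
\mathrm{LB}\ge v-\tau(v-d)-(m+3)\eta .
$$

*Proof* For each generated node define

$$
G(S)=v-L_*(x^S)-(3+\operatorname{dep}(S))\eta,\qquad G_+(S)=\max\{G(S),0\},
$$

and put $J=16\kappa\ell$. Then $G(X)\le v-d$.

Let $S$ be branched on the pair $i$, with children $S'=S\cap\{a_i=0\}$ and $S''=S\cap\{b_i=0\}$. Write $s=a_i^S$, $t=b_i^S$ and $\omega=\omega(s,t)=\omega(x^S)$. Applying (9) to $x^{S'}$ and $x^{S''}$ gives

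$$
G(S')\le G(S)-\frac\gamma2s^2,\qquad G(S'')\le G(S)-\frac\gamma2t^2. \tag{10}
$$

By (8), we also have

$$
G(S)\le8\beta\omega\ell=\frac\gamma2J\omega .
$$

If $G(S)>0$, these inequalities imply

$$
G(S')\le G(S)\Big(1-\frac{s^2}{J\omega}\Big)\le G(S)\,e^{-s^2/(J\omega)},
$$

and likewise $G(S'')\le G(S)e^{-t^2/(J\omega)}$. Lemma 1 now gives

$$
G_+(S')^J+G_+(S'')^J\le G_+(S)^J. \tag{11}
$$

If $G(S)\le0$, then (11) follows directly from (10). By induction on the tree, the sum of $G_+^J$ over any family of nodes, none an ancestor of another, is at most $(v-d)^J$.

Call a branched node *heavy* if $G(S)>\tau(v-d)$. At most $\tau^{-J}$ heavy nodes have no heavy descendant. Every heavy node lies on the path from the root to one of these, and each such path has at most $m$ nodes. Hence the number of heavy nodes is at most

$$
m\tau^{-J}=m(12N)^{16\kappa\ln(1/\tau)} .
$$

Within that many branchings, the algorithm stops or selects a node $S$ that is not heavy. In the second case,

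$$
\mathrm{LB}=v-G(S)-(4+\operatorname{dep}(S))\eta\ge v-\tau(v-d)-(m+3)\eta .\qquad\square
$$

Conversely, Proposition 2 shows that the bound reached after $T$ branchings is $(T+1)$-certifiable. Thus, for fixed $\kappa$ and $\tau$, the size of the tree and the least possible number of evaluations are polynomially related, up to the factor $m$ and the stated loss in the bound.

We next show that a good lower bound comes with a good feasible point.

**Lemma 4** *Under Assumptions 1 and 2, every execution of Step 2 gives*

$$
\mathrm{UB}-\mathrm{LB}\le2\eta+2\kappa(f^*-\mathrm{LB}).
$$

*Proof* Let $S\in\mathcal S$ contain a global solution $x^*$. Put $B=L_*(x^S)-\eta\ge\mathrm{LB}$ and $M=\sum_i\min\{a_i^S,b_i^S\}^2$. By complementarity of $x^*$ and (9),

$$
M\le\|x^*-x^S\|^2\le2(f^*-B)/\gamma .
$$

The reflected point $2x^S-\hat x^S$ belongs to $S$, so (7) gives $\nabla L_*(x^S)^T(\hat x^S-x^S)\le\eta$. Also $\|\hat x^S-x^S\|^2=2M$, and $\rho$ is constant on the segment between $x^S$ and $\hat x^S$. Therefore

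$$
\mathrm{UB}\le L_*(\hat x^S)\le L_*(x^S)+\eta+\beta M\le B+2\eta+2\kappa(f^*-B).
$$

The last expression is decreasing in $B$, so we may replace $B$ by $\mathrm{LB}$. □

**Corollary 1** *Let Assumptions 1 and 2 hold, let $\epsilon>0$, and let $\eta\le\epsilon/(4\kappa(m+4))$. If $f^*-\epsilon/(8\kappa)$ is $N$-certifiable, then Algorithm 1 returns a feasible point with value at most $f^*+\epsilon$ after at most*

$$
m\,(12N)^{16\kappa\ln\left(2+8\kappa(f^*-d)/\epsilon\right)}
$$

*branchings.*

*Proof* Take $v=f^*-\epsilon/(8\kappa)$ and $1/\tau=2+8\kappa(f^*-d)/\epsilon$. If $v>d$, Theorem 3 shows that within the stated number of branchings the algorithm stops or reaches

$$
f^*-\mathrm{LB}\le\frac{\epsilon}{4\kappa}+(m+3)\eta .
$$

If $v\le d$, this inequality already holds at the root. Lemma 4 then gives $\mathrm{UB}-\mathrm{LB}\le\epsilon/2+2\kappa(m+4)\eta\le\epsilon$. □

*Remark 1* Arbitrary linear constraints cannot be admitted in $X$. Let $m$ be odd and impose $a_i+b_i=1$ together with $\sum_i(a_i-b_i)=0$, as in [14]. Infeasibility can be recognized without evaluating $f$. Yet all nodes of depth at most $(m-1)/2$ are nonempty.

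*Remark 2* Such constraints can be handled by an outer augmented Lagrangian iteration. Consider a feasible MPCC in a variable $y$ over a compact convex set $Y$. Suppose that its objective is strongly convex with Lipschitz gradient, and that its constraint functions $G,H,g,h$, in the notation of [20], are affine. Introduce $a=G(y)$ and $b=H(y)$, and take $K=Y\times[0,R]^m$ with $R$ large. Put these equations and the constraints $g\le0$, $h=0$ into Rockafellar's augmented Lagrangian, and keep $\Omega$ as the lower-level set.

Each relaxation is then an instance of $(P)$ satisfying Assumptions 1 and 2 with $\alpha=0$. Algorithm 1 supplies the global solution step of the safeguarded method of [20] by convex programming alone, and all limit points are global solutions by [20, Theorem 2]. Corollary 1 applies to each relaxation separately, with a value of $\kappa$ that grows with the outer penalty parameter.

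## 5 Exact bounds under uniform strict complementarity

In this section we remove the parameter $\tau$ when the two branches of each pair are separated. The idea is that a query point of the competing method predicts most of the path to a node.

**Theorem 4** *Let Assumptions 1 and 2 hold. Suppose that $0<r\le a_i+b_i\le R$ on $X$ for all $i$, and take $\eta=0$. If $v$ is $N$-certifiable, then within*

$$
m\,(12N)^{177\kappa R^2/r^2}
$$

*branchings Algorithm 1 either stops or reaches $\mathrm{LB}\ge v$. If $v=f^*$ and $\epsilon=0$, it returns a global solution within this number of branchings.*

*Proof* Put $G(S)=v-L_*(x^S)$ and $\Lambda=\kappa\ell R^2/r^2$. Let $\mathcal T$ be the set of branched nodes with $G(S)>0$. For the first statement it suffices to prove $|\mathcal T|\le me^{177\Lambda}$. The second then follows from Lemma 4.

For $S\in\mathcal T$, consider the path from the root to $S$, including $S$. Choose a node $S^\circ$ on this path for which $\omega(x^{S^\circ})$ is least, and call this value $w_S>0$.

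*(i) The depth of $S$.* Let $s\ge t>0$ be the entries of a pair branched on along the path. By (1), $\ln(s^2/t^2)\le R^2/w_S$. Since $s\ge r/2$, we get $t^2\ge\frac{r^2}4e^{-R^2/w_S}$. By (10), each step on the path decreases $G$ by at least $\frac{\gamma r^2}8e^{-R^2/w_S}$. Lemma 1 and (8) give $G(X)\le2\beta R^2\ell$. As $G(S)>0$, we conclude that

$$
\operatorname{dep}(S)\le16\Lambda\,e^{R^2/w_S}. \tag{12}
$$

*(ii) A nearby query.* Fix a method certifying $v$. Apply Lemma 3 at $S^\circ$, noting that $D(x)\ge\frac\gamma2\|x-x^{S^\circ}\|^2$. With probability at least $1/6$, the method makes at most $N$ calls and one of them is at a point $x$ with

$$
G(S^\circ)+\frac\gamma8\|x-x^{S^\circ}\|^2\le8\beta w_S\ell .
$$

By (9), $\frac\gamma2\|x^S-x^{S^\circ}\|^2\le G(S^\circ)$. The triangle and Cauchy–Schwarz inequalities give

$$
\|x-x^S\|^2\le10\Big(\frac18\|x-x^{S^\circ}\|^2+\frac12\|x^S-x^{S^\circ}\|^2\Big)\le80\kappa w_S\ell . \tag{13}
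$$

Say that $x$ *serves* $S$ if $\|x-x^S\|^2\le80\kappa w_S\ell$. The set $\mathcal T$ does not depend on the seed of the method. By averaging, there is a run whose at most $N$ query points together serve at least $|\mathcal T|/6$ nodes.

*(iii) The nodes served by one point.* Fix $x=(y,a,b)\in\mathbb R^n$. At a branching on the pair $i$, predict that the first entry is set to zero if $a_i\le b_i$, and that the second is set to zero otherwise. A node is determined by its depth and by the set of steps on its path at which the prediction is wrong.

Let $x$ serve $S$, and suppose that there are $k\ge1$ wrong predictions. They concern distinct pairs. Each contributes at least $r^2/2$ to $\|x-x^S\|^2$, since a point $(s,0)$ with $s\ge r$ has distance at least $r/\sqrt2$ from the half-plane on the other side of the diagonal. Thus (13) gives $R^2/w_S\le160\Lambda/k$, and (12) gives $\operatorname{dep}(S)\le16\Lambda e^{160\Lambda/k}$. The number of possible sets of $k$ wrong steps is therefore at most

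$$
\frac{\big(16\Lambda e^{160\Lambda/k}\big)^k}{k!}=e^{160\Lambda}\frac{(16\Lambda)^k}{k!}.
$$

The right-hand side is also a valid bound for $k=0$. Summing over $k$ and over the $m$ possible depths shows that $x$ serves at most $me^{176\Lambda}$ nodes.

Combining (ii) and (iii), and using $6N\le e^\ell\le e^\Lambda$, we obtain

$$
|\mathcal T|\le6Nm\,e^{176\Lambda}\le m\,e^{177\Lambda}.\qquad\square
$$

For 0–1 variables we have $r=R=1$. Moreover $\omega(p,1-p)=u/(4\operatorname{artanh}u)$ with $u=|1-2p|$, and this is decreasing in $u$. Step 3 thus selects a most fractional variable. Proposition 2 and Theorem 4 give a statement that does not refer to oracles.

**Corollary 2** *Let Assumptions 1 and 2 hold, and let $a_i+b_i=1$ on $X$ for all $i$. Suppose that $\Omega$ can be covered by $N$ compact convex sets on which $L_*\ge f^*$, for instance by the leaves of a branch-and-cut tree with arbitrary disjunctions. Then best-bound search with most-fractional branching and exact relaxations solves $(P)$ within $m(12N)^{177\kappa}$ branchings.*

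## 6 Sharpness of the exponent

In this section we show that the factor $\kappa$ in the exponents cannot be improved by a different choice of pairs or nodes.

**Theorem 5** *There are absolute constants $c_0>0$ and $m_0$ with the following property. Let $m\ge m_0$ be even and let $\ln(24m)\le k\le m/30$. There is a pure 0–1 instance of $(P)$ satisfying Assumptions 1 and 2 with $\alpha=0$ and $\kappa=1+800m/k$, and there are $N\ge m$ and an $N$-certifiable bound $v>d\ge0$, such that every tree of branchings on pairs whose leaves satisfy $\min_SL_*\ge v/2$ has at least $(12N)^{c_0\kappa}$ leaves.*

*Proof* For large $m$ there is a subspace $E\subset\mathbb R^m$ of dimension $m/2$, with orthogonal projector $P_E$, such that

$$
\|z\|_1\ge c_1\sqrt m\,\|z\|\quad(z\in E),\qquad \|P_E\xi\|^2\ge\frac m{100}\quad(\xi\in\{-1,1\}^m), \tag{14}
$$

where $c_1>0$ is absolute. Indeed, a uniformly random subspace has the first property with probability tending to one, by Kashin's theorem [15], [22, Chap. 6]. For a fixed $\xi$, the second property fails with probability at most $(e/50)^{m/4}$ [9, Lemma 2.2], and $2^m(e/50)^{m/4}\to0$.

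Put $t=\sqrt k/10$ and $N=\lceil me^{2k}\rceil$. Choose independent centered Gaussian vectors $z^1,\dots,z^N$ with covariance $P_E/m$. For a sign vector $\xi$, the variance of $\xi^Tz^j$ is at least $1/100$. Hence $\mathbb P\{\xi^Tz^j\ge t\}\ge e^{-2k}$. The probability that some sign vector has $\xi^Tz^j<t$ for all $j$ is at most $2^me^{-m}$.

The Chernoff bound for a $\chi^2$ variable gives $\mathbb P\{\|z^j\|>1\}\le(2/e)^{m/4}$, and $N(2/e)^{m/4}\to0$ because $k\le m/30$. We may therefore fix $z^1,\dots,z^N\in E$ of norm at most one such that every sign vector satisfies $\xi^Tz^j\ge t$ for some $j$.

Let $W=\operatorname{conv}\{0,tz^1,\dots,tz^N\}$, $\gamma=t^2/(4m)$ and $v=t^2/2$. Take $n_0=0$ and $K=\{(1,\dots,1)\}$, and define

$$
q_0(\xi)=\max_{w\in W}\Big\{w^T\xi-\frac12\|w\|^2\Big\},\qquad f(a,b)=q_0(a-b)+\frac\gamma2\|(a,b)\|^2 .
$$

The function $q_0$ is convex and nonnegative, and it vanishes on $E^\perp$. Its gradient is the projection onto $W$. Thus Assumptions 1 and 2 hold with $\beta=2+\gamma$, which gives $\kappa=1+800m/k$. Also $L_*=f$ and $d\ge0$. The sets $\{x\in X:(a-b)^Tz^j\ge t\}$ cover $\Omega$, and on each of them $f\ge t^2-t^2/2=v$. By Proposition 2, $v$ is $N$-certifiable.

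Let $S$ be a node that fixes a set $I$ of at most $c_1^2m/4$ pairs. As $x$ ranges over $S$, the vector $a-b$ ranges over a face of $[-1,1]^m$. For $z\in E$, (14) gives

$$
\|z_I\|_1\le\sqrt{|I|}\,\|z\|\le\tfrac12\|z\|_1 .
$$

The minimum of $z^T\xi$ over the face is therefore at most $\|z_I\|_1-\|z_{I^c}\|_1\le0$. So the face cannot be strictly separated from $E^\perp$, and it meets $E^\perp$. At the corresponding point of $S$ we have $f\le\gamma m/2=v/4$. In particular, $d<v$.

Every leaf of the tree in the statement thus has depth greater than $c_1^2m/4$, so there are at least $2^{c_1^2m/4}$ leaves. Finally, $12N\le24me^{2k}\le e^{3k}$, and hence $\kappa\ln(12N)\le2401m$. The result follows with $c_0=c_1^2\ln2/9604$. □

The ratio $m/k$ may be held at any value of at least $30$ while $m\to\infty$. Hence the exponents in Theorem 3 with $\tau=1/2$, and in Theorem 4 with $r=R$, are optimal up to absolute factors.

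## 7 Concluding remarks

For well-conditioned instances of $(P)$, the cost of the global solution step is determined, up to a power and a fixed relative loss in the bound, by one explicit tree of convex augmented Lagrangian relaxations. Two NCP functions have distinct roles. The product gives the strongest relaxation that is guaranteed to be convex, and the logarithmic mean (1) identifies the pair on which to branch.

The comparison is with methods that use only local evaluations and the given curvature bounds. It does not cover methods that exploit an algebraic form of $f$, such as semidefinite relaxations of quadratic objectives. With general affine constraints it applies to each augmented Lagrangian subproblem, not to the whole outer iteration. We have not determined whether the factor $\ln(1/\tau)$ in Theorem 3 is necessary when both members of a pair may vanish.
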